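# An axiomatic characterization of additive quantum entropies that are analytic in the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions of one or several full-rank multipartite quantum states that are invariant under local unitaries, real analytic in each finite dimension, and additive on tensor products. Up to a dimension term, they are exactly the analytic limits of linear combinations of replica entropies, which are logarithms of permutation traces of powers of the states. No chain rule, trace form or monotonicity is assumed. Under the same invariance and analyticity conditions, we characterize the Umegaki relative entropy without data processing, represent the quantum solutions of Rényi's postulates of order $\alpha\neq0,1$ by formal Lie series, give an exact formula for classical distributions, and reduce every cancellative composition law to addition.

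## 1. Introduction

The Shannon and Rényi entropies are additive for independent systems, and the Havrda–Charvát–Tsallis entropy becomes additive after a change of scale. Quantum theory has many more additive quantities, because a state can be shared among several parties and two states need not commute. It is natural to ask what all such quantities look like.

Earlier axiomatic systems supplement additivity with a structural assumption or with an inequality. Khinchin [1] uses a chain rule and Rényi [2] a mean value rule. Ilić and Stanković [3], following Nambiar et al. [4], proposed analyticity as a substitute for the maximality and expandability axioms, while keeping the chain rule. Enciso and Tempesta [5] allow a general composition law, but only for functions of a single sum $\sum_i h(p_i)$. Under the data-processing inequality, additive classical divergences and entropies are mixtures of Rényi ones [6], [7]. Recent work in this direction treats several distributions [8], conditional entropies [9] and quantum Rényi divergences [10]. The characterization of the Umegaki relative entropy in [11] also uses data processing.

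We show that analyticity in the state makes both kinds of assumption unnecessary. Our main result, Theorem 2.2, describes all invariant analytic additive entropies, for any number of parties and any number of states. No uniformity in the dimension is required. The proof combines invariant theory with the classical idea that additive functions of moments are cumulants (see [12]), and with Mittag-Leffler summation [13]. We consider only states of full rank. Non-analytic quantities, such as the min-entropy or faithful entanglement measures, are outside our scope.

Section 2 contains the main theorem. Section 3 singles out the Umegaki relative entropy by a stationarity axiom, and Section 4 treats Rényi's postulates for noncommuting matrices. In Section 5 we obtain an exact formula for any number of classical distributions. General composition laws are considered in Section 6.

## 2. Replica entropies

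Fix the number $q$ of parties and the number $k$ of states. A dimension is a vector $n=(n_1,\dots,n_q)\in\mathbb N^q$. Dimensions are multiplied coordinatewise, and $n\ge d$ means that every $n_a\ge d$. Logarithms are natural, and $\operatorname{tr}$ is the trace divided by the size of the matrix.

Let $\Delta_n$ be the set of tuples $\rho=(\rho_1,\dots,\rho_k)$ of positive definite matrices of trace one on $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_q}$. Let $U_n\in\Delta_n$ be the tuple of maximally mixed states. The *direct product* of $\rho\in\Delta_n$ and $\sigma\in\Delta_m$ is
$$\rho\star\sigma=(\rho_1\otimes\sigma_1,\dots,\rho_k\otimes\sigma_k)\in\Delta_{nm},$$
where party $a$ holds $\mathbb C^{n_a}\otimes\mathbb C^{m_a}$. A function is *invariant* if it does not change when all $k$ matrices are conjugated by the same unitary $u_1\otimes\dots\otimes u_q$.

To $H_n:\Delta_n\to\mathbb R$ we associate a function of a tuple $X$ of Hermitian matrices,
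$$F_n(X)=H_n\left(\frac{e^{X_1}}{\operatorname{Tr}e^{X_1}},\dots,\frac{e^{X_k}}{\operatorname{Tr}e^{X_k}}\right).\tag{1}$$
Then $H_n(\rho)=F_n(\log\rho)$, and the direct product corresponds to $X\boxplus Y=(X_j\otimes I+I\otimes Y_j)_j$.

A *diagram* $G$ consists of a finite set $V$, a colouring $j:V\to\{1,\dots,k\}$ and permutations $\pi_1,\dots,\pi_q$ of $V$. We identify isomorphic diagrams and write $|G|=|V|$. A diagram is *connected* if its permutations generate a transitive group. Let $t_G$ be the multilinear form in matrices $(A_v)_{v\in V}$ whose value on products $A_v=A_{v,1}\otimes\dots\otimes A_{v,q}$ is
$$t_G\big((A_v)_v\big)=\prod_{a=1}^q\ \prod_{\text{cycles }(v_1\dots v_r)\text{ of }\pi_a}\operatorname{tr}(A_{v_1,a}\cdots A_{v_r,a}).$$
The *replica entropy* with diagram $G$ and order $s\in\mathbb C^V$ is
$$R_{G,s}(\rho)=\log\left|t_G\big((\rho_{j(v)}^{\,s_v})_v\big)\right|\in[-\infty,\infty).\tag{2}$$
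It is invariant, and it is additive because $t_G$ is multiplicative on tensor products.

Up to constant factors and dimension terms, one vertex gives the Rényi entropies, and two vertices give $\log\operatorname{Tr}\rho_1^\alpha\rho_2^{1-\alpha}$. The choice $s_v=1$ gives the integer Rényi entropies of marginals and the multi-entropies of [14].

The *moments* and *cumulants* of $X$ are
$$m_G(X)=t_G\big((X_{j(v)})_v\big),\qquad \kappa_G(X)=\Big(\prod_{v\in V}\frac{\partial}{\partial s_v}\Big)\log Z_G(s;X)\Big|_{s=0},$$
where $Z_G(s;X)=t_G\big((e^{s_vX_{j(v)}})_v\big)$. Both are homogeneous polynomials of degree $|G|$, and
$$\kappa_G(X\boxplus Y)=\kappa_G(X)+\kappa_G(Y).\tag{3}$$

We use the following known result. After polarization, it is Schur–Weyl duality for each party; see [15], [16], [17].

**Theorem 2.1.** The moments $m_G$ with $|G|=d$ span the invariant complex polynomials in $X$ that are homogeneous of degree $d$. If $n\ge d$, these moments are linearly independent.

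We say that a sequence of functions $L_N$ *converges analytically* if, for every $n$, each compact subset of $\Delta_n$ has a complex neighbourhood on which all but finitely many $L_N$ extend holomorphically and converge uniformly. We can now state the main result.

**Theorem 2.2.** Consider the following axioms for functions $H_n:\Delta_n\to\mathbb R$, $n\in\mathbb N^q$.

- **AA1:** $H_n$ is invariant.
- **AA2:** $H_n$ is real analytic on $\Delta_n$.
- **AA3:** $H_{nm}(\rho\star\sigma)=H_n(\rho)+H_m(\sigma)$ for all $\rho\in\Delta_n$ and $\sigma\in\Delta_m$.

They hold if and only if
$$H_n(\rho)=\phi(n)+\lim_{N\to\infty}L_N(\rho),\tag{4}$$
where $\phi(nm)=\phi(n)+\phi(m)$, each $L_N$ is a finite real linear combination of replica entropies that does not depend on $n$, and the convergence is analytic.

In this case there are unique complex numbers $c_G$ such that, in every dimension, the Taylor series of (1) at zero is
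$$H_n(U_n)+\sum_{G\text{ connected}}c_G\,\kappa_G(X).\tag{5}$$

**Proof.** Invariance, additivity and analyticity pass to the limit in (4), so (4) implies the axioms. Conversely, assume the axioms and put $\phi(n)=H_n(U_n)$. Then $\phi(nm)=\phi(n)+\phi(m)$.

*Step 1: cumulants as coordinates.* The moment of a diagram is the product of the moments of its connected components. For $S\subset V$, let $G|S$ be the diagram obtained by deleting the points outside $S$ from all cycles. Putting $A_v=I$ for $v\notin S$ turns $t_G$ into $t_{G|S}$. Differentiating the logarithm therefore gives
$$\kappa_G=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}m_{G|S},$$
where $\mathcal P$ runs over the partitions of $V$.

For connected $G$, the right side is $m_G$ plus a polynomial in the moments of smaller connected diagrams. This is an invertible triangular substitution, and it preserves degrees. Write $\kappa=(\kappa_G)_{G\text{ connected}}$. By Theorem 2.1, every invariant polynomial is a polynomial in $\kappa$. Moreover, for $n\ge d$, the monomials in $\kappa$ of degree at most $d$ in $X$ are linearly independent.

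*Step 2: the Taylor series.* Let $F_n^{(d)}$ be the homogeneous Taylor term of $F_n$ of degree $d\ge1$. It is invariant, so $F_n^{(d)}=P_n(\kappa)$ for a polynomial $P_n$ of weighted degree $d$ without constant term. Since $X\boxplus Y$ is linear in the pair $(X,Y)$, axiom **AA3** holds separately in each degree. For $n,m\ge d$, equation (3) and Step 1 give the polynomial identity
$$P_{nm}(u+u')=P_n(u)+P_m(u').\tag{6}$$
Setting $u'=0$, and then $u=0$, shows that $P_n=P_{nm}=P_m$. This common polynomial is additive, hence linear. Thus
$$F_n^{(d)}=\sum_{G\text{ connected},\ |G|=d}c_G\,\kappa_G\tag{7}$$
for all $n\ge d$, with unique coefficients independent of $n$. For the remaining $n$, take $m\ge d$ and use $F_n^{(d)}(X)=F_{nm}^{(d)}(X\boxplus0)$. This proves (5).

*Step 3: summation in all dimensions at once.* By Runge's theorem, there are real polynomials $p_N(z)=\sum_d\lambda_{N,d}z^d$ that converge to $1/(1-z)$ locally uniformly on $\mathbb C\setminus[1,\infty)$.

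Fix $n$ and a closed ball $B$ of Hermitian tuples centred at zero. The function $f=F_n-\phi(n)$ is holomorphic on a complex neighbourhood $\Omega$ of $B$. Choose a compact complex neighbourhood $B'$ of $B$, and a thin closed rectangle $D$ with $[0,1]$ in its interior, such that $DB'\subset\Omega$. For $X\in B'$,
$$f(X)=\frac1{2\pi i}\oint_{\partial D}\frac{f(tX)}{1-1/t}\,\frac{dt}t,\qquad 
\sum_{d\ge1}\lambda_{N,d}F_n^{(d)}(X)=\frac1{2\pi i}\oint_{\partial D}f(tX)\,p_N(1/t)\,\frac{dt}t .$$
On $\partial D$ we have $1/t\notin[1,\infty)$. Hence the finite sums
$$S_N=\sum_{G\text{ connected}}\lambda_{N,|G|}\,c_G\,\kappa_G$$
converge to $f$ uniformly on $B'$. They do not depend on $n$, and they are real on Hermitian tuples.

*Step 4: passing to replica entropies.* Let $V=\{1,\dots,d\}$ and $c\in\mathbb C$. For $S\subset V$, let $s^S$ be the vector $(c,1,\dots,1)$ with the coordinates outside $S$ replaced by zero. As $\varepsilon\to0$,
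$$\varepsilon^{-d}\sum_{S\subset V}(-1)^{d-|S|}\log Z_G(\varepsilon s^S;X)\longrightarrow c\,\kappa_G(X)$$
uniformly on bounded sets of complex tuples. The logarithms are defined there for small $\varepsilon$, since $Z_G(0;X)=1$.

Consequently, there is a finite real combination $f_N$ of functions $\log Z_G(s;\cdot)$ that is holomorphic and within $1/N$ of $S_N$ whenever $\max_j\|X_j\|<N$ and $\max_a n_a\le N$. Let $L_N$ be the same combination of the $R_{G,s}$. Then $L_N(\rho)=\operatorname{Re}f_N(\log\rho)$ on this set.

The function $\operatorname{Re}f_N$ on Hermitian tuples has the holomorphic extension $\frac12\big(f_N(X)+\overline{f_N(X^*)}\big)$, which is also within $1/N$ of $S_N$. Since $\rho\mapsto\log\rho$ is analytic, (4) follows. ∎

The term $\phi$ is the object of the analyticity axiom in [3]. That axiom needs a growth condition, because the identity theorem does not apply at the singular point of the logarithm. Suppose that $q=1$ and that $\phi$ extends holomorphically, with polynomial growth, to $\operatorname{Re}z\ge1$. Carlson's theorem then gives $\phi(mz)=\phi(z)+\phi(m)$ for all $m\in\mathbb N$. Hence $z\phi'(z)$ is constant and $\phi(n)=c\log n$.

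## 3. Umegaki relative entropy

In this section $q=1$ and $k=2$. We write $(\rho,\sigma)$ for an element of $\Delta_n$, and $(X,Y)$ for the argument of (1). The Umegaki relative entropy is
$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma).$$

A *Lie polynomial* is a complex linear combination of noncommuting letters $x,y$ and their iterated commutators. A *Lie series* is a formal sum $\ell=\ell_1+\ell_2+\cdots$ of homogeneous Lie polynomials. By Friedrichs' criterion [18], a polynomial $\ell$ is a Lie polynomial if and only if $\ell(x+x',y+y')=\ell(x,y)+\ell(x',y')$ when the primed letters commute with the unprimed ones.

The next axiom says that correlations have no first-order effect at a product state. It is an infinitesimal form of system independence in the sense of Shore and Johnson [19]. Given **AA2** and **AA3**, it follows from the superadditivity assumed in [11], and also from subadditivity.

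**Theorem 3.1.** Let $H_n$ satisfy **AA1**–**AA3** and

- **UA:** $\frac{d}{dt}H_{nm}(\rho\otimes\rho'+t\Gamma,\ \sigma\otimes\sigma')\big|_{t=0}=0$ for all $(\rho,\sigma)\in\Delta_n$, $(\rho',\sigma')\in\Delta_m$ and all Hermitian $\Gamma$ whose two partial traces vanish.

Then there are real constants $a,b$ and functions $E_n$ such that
$$H_n(\rho,\sigma)=a\operatorname{Tr}\rho\log\rho+b\operatorname{Tr}\rho\log\sigma+E_n(\sigma).\tag{8}$$
If also $H_n\ge0$ and $H_n(\sigma,\sigma)=0$, then $H_n=aD$ with $a\ge0$.

**Proof.** Let $B_n(X,Y)$ be the traceless Hermitian gradient of $H_n$ with respect to $\rho$. By **UA**, the gradient at a product has the form $B\otimes I+I\otimes B'$, with $B,B'$ traceless. Differentiating **AA3** identifies these two matrices:
$$B_{nm}(X\boxplus X',Y\boxplus Y')=B_n(X,Y)\otimes I+I\otimes B_m(X',Y').\tag{9}$$

Invariance gives $B_n(0,0)=0$. For $r\geq1$, apply Theorem 2.1 to $\operatorname{tr}\big(B_n^{(r)}(X,Y)W\big)$, where $W$ is a third matrix. It follows that the Taylor term $B_n^{(r)}$ is a polynomial $\Lambda_n(\kappa;X,Y)$ in the cumulants and the noncommuting matrices $X,Y$, and that this polynomial is unique for $n>r$. For $n,m>r$, equation (9) becomes
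$$\Lambda_{nm}(u+u';x+x',y+y')=\Lambda_n(u;x,y)+\Lambda_m(u';x',y').$$
As in (6), all these polynomials equal a single $\Lambda$. Setting $u=x'=y'=0$ gives
$$\Lambda(u';x,y)=\Lambda(0;x,y)+\Lambda(u';0,0).$$
Setting $u=u'=0$ shows that $\ell_r=\Lambda(0;x,y)$ is a Lie polynomial. Equation (9) with $X'=Y'=0$ covers the small dimensions. Hence, modulo scalar matrices, the Taylor series of every $B_n$ is the same Lie series $\ell(X,Y)$.

Write $\ell_1=ax+by$. The constants are real because $B_n$ is Hermitian. After subtracting the first two terms of (8), we may assume $\ell_1=0$. Suppose that $\ell\neq0$, and let $\ell_r$, $r\ge2$, be its first nonzero term.

For traceless $X$ we have
$$n\rho=I+X+\tfrac12X^2-\tfrac12\operatorname{tr}(X^2)I+O(\|X\|^3).$$
The differential of $F_n$ in $X$ has the expansion $\operatorname{Tr}(\ell\,d\rho)$. Since $\operatorname{tr}\ell_r=0$, its first two homogeneous terms are
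$$\operatorname{tr}(\ell_r\,dX),\qquad \operatorname{tr}(\ell_{r+1}\,dX)+\tfrac12\operatorname{tr}\big(\ell_r\,d(X^2)\big).$$
Both forms are closed for fixed $Y$.

The substitution $(X,Y)\mapsto(-X^T,-Y^T)$ replaces the value of a Lie polynomial by its negative transpose. It therefore preserves $\operatorname{tr}(\ell_{r+1}\,dX)$ and changes the sign of $\operatorname{tr}(\ell_r\,d(X^2))$. Hence the forms
$$\operatorname{tr}(\ell_r\,dX)\quad\text{and}\quad\operatorname{tr}\big(\ell_r\,d(X^2)\big)\tag{10}$$
are both closed. Passing to $(X\oplus(-\operatorname{Tr}X),\,Y\oplus0)$ removes the restriction on the trace, since $\ell_r$ vanishes on scalars. Closedness is a polynomial identity, so it extends to complex matrices.

Let $J$ be the derivative of $\ell_r$ in $X$, regarded as a linear map on matrices, and let $A(W)=XW+WX$. By (10), both $J$ and $AJ$ are symmetric for the form $\operatorname{tr}(WW')$. So is $A$, and therefore $AJ=JA$.

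Induction on commutators shows that $J=p(\operatorname{ad}X,\operatorname{ad}Y)$ for a noncommutative polynomial $p$. Take the pair $(X\oplus0,Y\oplus0)$ and let $W$ lie in the upper right block. Then $AJ=JA$ gives $Xp(X,Y)=p(X,Y)X$. This holds for matrices of every size, so $xp=px$ in the free algebra, and $p$ is a polynomial in $x$ alone.

Thus $J$ does not depend on $Y$. Since $\ell_r(X,0)=0$, we get $J=0$. Then $\ell_r(X,Y)=\ell_r(0,Y)=0$ in every dimension, which is a contradiction. Hence the gradient vanishes by analyticity, and (8) follows.

Under the last two assumptions, $\rho=\sigma$ is a minimum. This forces $a+b=0$, and then $E_n=0$ and $a\ge0$. ∎

## 4. Quantum Rényi divergences

In this section $\rho$ and $\sigma$ are positive definite matrices of arbitrary trace. A divergence of order $\alpha\ne1$ can be written as
$$\frac1{\alpha-1}\log\frac{Q(\rho,\sigma)}{\operatorname{Tr}\rho}.$$
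Rényi's additivity and mean value postulates then say that $Q$ is multiplicative on tensor products and additive on direct sums. For noncommuting matrices these postulates have many solutions [20], [21].

Two Lie series $\ell,\ell'$ are *conjugate* if $\ell'=e^u\ell e^{-u}$ for a Lie series $u$. The series $\ell^*$ is obtained by reversing all words and conjugating the coefficients. The next theorem gives a common form for all analytic solutions. Its uniqueness part is close to a conjugacy theorem in [22].

**Theorem 4.1.** Let $\alpha\in\mathbb R\setminus\{0,1\}$, and let the real functions $Q_n$, $n\in\mathbb N$, satisfy:

- **RA1:** $Q_n$ is unitarily invariant and real analytic, and $Q_1(\rho,\sigma)=\rho^\alpha\sigma^{1-\alpha}$.
- **RA2:** $Q_{nm}(\rho\otimes\rho',\sigma\otimes\sigma')=Q_n(\rho,\sigma)\,Q_m(\rho',\sigma')$.
- **RA3:** $Q_{n+m}(\rho\oplus\rho',\sigma\oplus\sigma')=Q_n(\rho,\sigma)+Q_m(\rho',\sigma')$.

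Then there is a formal Lie series $\ell=\ell^*=\alpha x+(1-\alpha)y+\cdots$, unique up to conjugation, such that
$$Q_n(e^X,e^Y)=\operatorname{Tr}\exp\ell(X,Y)\tag{11}$$
as Taylor series at zero, for every $n$. The series determines all the $Q_n$. Conversely, every Lie polynomial of this form defines a solution by (11).

**Proof.** The converse holds because a Lie polynomial respects both $\oplus$ and $\boxplus$.

Now assume the axioms. By Theorem 2.1, each Taylor term of $Q_n(e^X,e^Y)$ is a polynomial in the unnormalized traces of cyclic words, and these traces are additive on direct sums. The argument of (6), with $n+m$ in place of $nm$, shows that the polynomial is linear and independent of $n$. Also $Q_n(I,I)=n$. Hence the Taylor series is $\operatorname{Tr}c(X,Y)$ for a noncommutative series $c=1+\alpha x+(1-\alpha)y+\cdots$.

*Step 1: a character.* Consider the linear forms $\lambda$ on noncommutative series that involve finitely many coefficients. Call $\lambda$ *tracial* if it vanishes on commutators. Let $\delta$ be the algebra homomorphism with $\delta x=x\otimes1+1\otimes x$ and $\delta y=y\otimes1+1\otimes y$. Axiom **RA2** and the linear independence of traces of cyclic words give
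$$(\lambda\otimes\mu)(\delta c)=\lambda(c)\mu(c)\quad\text{for tracial }\lambda,\mu.\tag{12}$$

Let $\mathcal O$ be the algebra of polynomials in the coordinates of a variable Lie series $\ell$, taken in a homogeneous basis. By the Poincaré–Birkhoff–Witt theorem [18], the formula $f_\lambda(\ell)=\lambda(e^\ell)$ defines a bijection from our linear forms onto $\mathcal O$. Since $\delta e^\ell=e^\ell\otimes e^\ell$, we have $f_\lambda f_\mu=f_{(\lambda\otimes\mu)\delta}$.

If $\lambda$ is tracial, then $f_\lambda$ is invariant under conjugation. Conversely, invariance gives $\lambda([x,e^\ell])=\lambda([y,e^\ell])=0$. By injectivity, $\lambda([x,\cdot])=\lambda([y,\cdot])=0$, so $\lambda$ is tracial.

By (12), the formula $\chi(f_\lambda)=\lambda(c)$ therefore defines a unital homomorphism on the algebra $\mathcal I\subset\mathcal O$ of conjugation invariants. The coefficients $a,b$ of $\ell_1=ax+by$ belong to $\mathcal I$. Since $\chi(a)=\alpha\neq0$, the homomorphism extends to $\mathcal I[1/a]$.

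*Step 2: a normal form.* Let $\mathfrak f_d$ be the space of Lie polynomials of degree $d$. For $d\geq2$, write $\mathfrak f_d=[x,\mathfrak f_{d-1}]\oplus W_d$, where $W_d$ has a basis with real coefficients. If $a\neq0$, the substitution $x\mapsto ax+by$, $y\mapsto y$ gives
$$\mathfrak f_d=[\ell_1,\mathfrak f_{d-1}]\oplus W_d(a,b).$$
Call $\ell$ *normal* if $\ell_d\in W_d(a,b)$ for all $d\ge2$.

Conjugation by $e^u$ with $u\in\mathfrak f_{d-1}$ adds $[u,\ell_1]$ to $\ell_d$ and preserves the lower terms. Successive conjugations thus produce a normal series $\nu(\ell)$, whose coordinates lie in $\mathcal O[1/a]$.

This normal form is unique. Suppose that $\ell$ and $e^u\ell e^{-u}$ are both normal, with $u\ne0$. The lowest term of $u$ then commutes with $\ell_1$, so it equals $t\ell_1$ for a scalar $t$. Define $u'$ by $e^{u'}=e^ue^{-t\ell}$. It has the same effect on $\ell$ and has no linear term, so $u'=0$. Hence the two normal series are equal. It follows that the coordinates of $\nu$ lie in $\mathcal I[1/a]$.

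*Step 3: conclusion.* Apply $\chi$ to the coordinates of $\nu$, and call the resulting Lie series $\ell$. Every $f\in\mathcal I$ satisfies $f=f\circ\nu$, so $\chi(f)=f(\ell)$. Thus $\lambda(c)=\lambda(e^\ell)$ for every tracial $\lambda$, which proves (11).

Two series satisfying (11) agree on $\mathcal I$, so they have the same normal form. Finally, take $\ell$ normal. Then $\ell^*$ is normal too, and it satisfies (11) because $Q_n$ is real. Hence $\ell=\ell^*$. ∎

For example, the $\alpha$-$z$ divergence [21] corresponds to $\ell=z\log\big(e^{(1-\alpha)y/2z}e^{\alpha x/z}e^{(1-\alpha)y/2z}\big)$. The theorem describes exactly the possible Taylor polynomials of every order. It does not assert that $\ell$ itself converges.

## 5. Classical entropies

Now let $\Delta_n$ consist of the tuples $P$ of $k$ strictly positive distributions $(p_{j1},\dots,p_{jn})$, $j=1,\dots,k$. Invariance here refers to simultaneous permutations of the outcomes. In this case the limit in (4) can be replaced by an exact formula.

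A linear form $T$ on the polynomials in $s\in\mathbb C^k$ is *carried* by the cube $[-R,R]^k$ if $|T\varphi|\le C_\Omega\sup_\Omega|\varphi|$ for every complex neighbourhood $\Omega$ of the cube. By Runge's theorem, it then acts on all functions holomorphic near the cube. Such forms are the *compactly supported hyperfunctions*. They include compactly supported signed measures and their derivatives. We call $T$ real if it is real on real polynomials. In this section $\|\cdot\|$ is the $\ell^1$ norm.

We need a case of the Pólya–Ehrenpreis–Martineau theorem [23, Theorem 4.5.3].

**Theorem 5.1.** Suppose that $\hat T(\omega)=\sum_\beta T(s^\beta)\omega^\beta/\beta!$ is entire and that, for every $\varepsilon>0$,
$$|\hat T(\omega)|\le C_\varepsilon\exp\big(R\|\operatorname{Re}\omega\|+\varepsilon\|\omega\|\big).$$
Then $T$ is carried by $[-R,R]^k$.

We also need exponential sums with one isolated pair of zeros.

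**Lemma 5.2.** Let $\zeta=a+ib$ with $b\ne0$, and let $r>|\zeta|$. There are real numbers $y_1=0$, $y_2=\pi/(2b)$, $y_3,\dots,y_N$ such that the zeros of $M(z)=\sum_ie^{y_iz}$ in $|z|\le r$ are exactly $\zeta$ and $\bar\zeta$, both simple.

**Proof.** Multiply the centred normal density of variance $b^{-2}$ by $(b^2y-a)^2/|\zeta|^2$. The result is a probability density with Laplace transform
$$|\zeta|^{-2}(z-\zeta)(z-\bar\zeta)\,e^{z^2/2b^2}.$$
By the strong law of large numbers, there are reals $Y_1,Y_2,\dots$ such that $\frac1l\sum_{i\le l}e^{Y_iz}$ converges to this function uniformly on $|z|\le r$. In particular, the exponential sum with exponents $y_1,y_2,Y_1,\dots,Y_l$ takes a value $o(l)$ at $\zeta$. We now cancel this value exactly.

The arc $\gamma=\{e^{y\zeta}:0\le y\le2\pi/|b|\}$ avoids the origin and meets every ray from it. Hence every $w\in\mathbb C$ lies within a fixed distance $C$ of a sum of $O(|w|)$ points of $\gamma$. By the inverse function theorem, $\gamma+\gamma$ contains a disc. So some fixed iterated sum of $\gamma$ contains a closed disc of radius $C$. It follows that every $w$ is exactly a sum of $O(1+|w|)$ points of $\gamma$.

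We can therefore add $o(l)$ uniformly bounded exponents so that the sum vanishes at $\zeta$, and hence at $\bar\zeta$. The normalized limit is unchanged. For large $l$, Rouché's theorem gives exactly two zeros in the disc. ∎

The classical solutions are then described as follows.

**Theorem 5.3.** Classical functions $H_n$, $n\in\mathbb N$, satisfy **AA1**–**AA3** if and only if
$$H_n(P)=\phi(n)+T\Big(s\mapsto\log\sum_{i=1}^np_{1i}^{s_1}\cdots p_{ki}^{s_k}\Big),\tag{13}$$
where $\phi(nm)=\phi(n)+\phi(m)$ and $T$ is a real compactly supported hyperfunction on $\mathbb R^k$ that vanishes on affine functions. Here $\phi(n)=H_n(U_n)$, and $T$ is determined by the values of $H_3$ near $U_3$.

**Proof.** The sum in (13) is positive for real $s$ and multiplicative under $\star$. Hence (13) satisfies the axioms. Conversely, assume the axioms and put $\phi(n)=H_n(U_n)$.

*Step 1: the Taylor series.* The argument of (1) is now $x=(x_1,\dots,x_n)$, with $x_i\in\mathbb R^k$. Put
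$$K_x(s)=\log\frac1n\sum_ie^{s\cdot x_i}=\sum_{\beta\ne0}\kappa_\beta(x)\frac{s^\beta}{\beta!}.$$
The symmetric polynomials in $x_1,\dots,x_n$ are generated by the power sums, which satisfy no relation of degree at most $n$. The same then holds for the cumulants $\kappa_\beta$.

The argument of (6) shows that the Taylor series of $F_n$ is $\phi(n)+\sum_\beta T(s^\beta)\kappa_\beta/\beta!$, with real numbers $T(s^\beta)$ independent of $n$. Set $T(1)=0$. Since $F_1$ is constant, we also have $T(s_j)=0$.

*Step 2: convergence.* Write
$$\log\frac{1+2\cosh z}3+\frac z{1+2\cosh z}=\sum_{d\ge1}b_dz^d.$$
We have $(1+2\cosh z)/3=\prod(1+z^2/\tau^2)$, where $\tau$ runs over the numbers $2\pi j/3$ with $j\ge1$ and $3\nmid j$. The smallest $\tau$ is less than $3$. Expanding the logarithm for even $d$, and the reciprocal for odd $d$, gives $|b_d|\ge3^{-d}/d$.

The analytic function
$$\xi\mapsto F_3(\xi,-\xi,0)+\partial_\varepsilon F_3(\xi,-\xi,\varepsilon\xi)\big|_{\varepsilon=0}$$
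has Taylor series $\phi(3)+\sum_db_d\,T\big((s\cdot\xi)^d\big)$. So the germ of $H_3$ determines $T$, and Cauchy's estimates give $|T(s^\beta)|\le(R/2)^{|\beta|}$ for some $R>0$.

Thus $T$ acts on functions holomorphic near the polydisc $B=\{\max_j|s_j|\le R\}$, and $|T\varphi|\le2^k\sup_B|\varphi|$. For each $n$ and all $x$ near zero,
$$F_n(x)=\phi(n)+T(K_x).\tag{14}$$

*Step 3: excluding complex orders.* For real $\xi$ with $\|\xi\|\le1$, and for $|w|<1/R$, put
$$C(\xi,w)=T\Big(\frac1{1-w\,s\cdot\xi}\Big).$$
Fix a nonreal $\zeta$, and apply Lemma 5.2 with $r>\max(2R,|\zeta|)$. Since $e^{y_2\zeta}\ne e^{y_2\bar\zeta}$, we can choose $v_1,v_2\in\mathbb C$ such that
$$\frac{z(v_1e^{y_1z}+v_2e^{y_2z})}{M(z)}=\frac1{1-z/\zeta}+g(z),$$
where $g$ is holomorphic for $|z|<r$. Substitute $x_i=ty_i\xi$ in (14) and differentiate in $y_1$ and $y_2$. For small $t$, this gives
$$C(\xi,t/\zeta)=(v_1\partial_{y_1}+v_2\partial_{y_2})F_N(ty_1\xi,\dots,ty_N\xi)-T\big(g(t\,s\cdot\xi)\big).$$
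The last term is holomorphic for $|t|<2$. By **AA2** and compactness, the right side is therefore holomorphic in $t$ on a convex neighbourhood of $[0,1]$ that does not depend on $\xi$. It is jointly continuous in $(\xi,t)$.

The continuations obtained for different $\zeta$ agree, because their domains are convex and contain zero. Hence $z^{-1}C(\xi,1/z)$ extends holomorphically to $\mathbb C\setminus[-R,R]$, and the extension is jointly continuous. In the formula
$$\hat T(\tau\xi)=\frac1{2\pi i}\oint e^{\tau z}\,C(\xi,1/z)\,\frac{dz}z,$$
we can therefore move the contour into the strip $|\operatorname{Im}z|\le\varepsilon$. Taking $\tau$ imaginary gives
$$|\hat T(i\eta)|\le C_\varepsilon e^{\varepsilon\|\eta\|},\qquad\eta\in\mathbb R^k,\tag{15}$$
where we may assume $C_\varepsilon\ge1$.

*Step 4: the carrier.* By Step 2, $|\hat T(\omega)|\le2^ke^{R\|\omega\|}$ for all $\omega$. Let $\omega=\xi+i\eta$ with arbitrary real $\xi,\eta$. Consider the subharmonic function $\log|\hat T(i\eta+z\xi)|$ on the half-disc $|z|<L$, $\operatorname{Re}z>0$, where $L>1$.

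The harmonic measure of the semicircle at $z=1$ is $\frac4\pi\arctan\frac1L\le\frac2L$. Use (15) on the diameter and the bound from Step 2 on the semicircle. This gives
$$\log|\hat T(\omega)|\le\log C_\varepsilon+2k+2R\|\xi\|+\Big(\varepsilon(1+L)+\frac{2R}L\Big)\|\omega\|.$$
Take $L$ large and then $\varepsilon$ small. By Theorem 5.1, $T$ is carried by $[-2R,2R]^k$.

Both sides of (14) are now analytic for all real $x$, so they agree everywhere. This is (13). ∎

Every function (13) has a quantum extension satisfying **AA1**–**AA3**, obtained by replacing the sum with $\operatorname{Tr}\exp\sum_js_j\log\rho_j$. Thus, for one party, (13) describes exactly the restrictions of the entropies (4) to commuting states.

## 6. Composable entropies

An entropy is *composable* if $H_{nm}(\rho\star\sigma)=\Phi(H_n(\rho),H_m(\sigma))$ for some law $\Phi$. The Havrda–Charvát–Tsallis law, used in [3], is $\Phi(x,y)=x+y+\lambda xy$. The axiom below holds for every law that is injective in $x$ on the values that occur. The law may depend on the dimensions, and it need not be continuous. The result applies in the settings of both Section 2 and Section 5.

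**Theorem 6.1.** Let $H_n$ satisfy **AA1**, **AA2** and

- **CA:** for all $\rho,\rho'\in\Delta_n$ and $\sigma\in\Delta_m$,
$$H_n(\rho)=H_n(\rho')\iff H_{nm}(\rho\star\sigma)=H_{nm}(\rho'\star\sigma).$$

Then $H_n=g_n\circ A_n$, where the $A_n$ satisfy **AA1**–**AA3** and each $g_n$ is continuous and strictly monotone on the range of $A_n$. In particular, $A_n$ has the form (4), or (13) in the classical case.

**Proof.** Call $n$ *active* if $H_n$ is not constant. Multiples of an active dimension are active. If no dimension is active, take $A_n=0$. Otherwise, fix an active dimension $e$.

*Step 1: signs.* For active $n$ and $\sigma\in\Delta_m$, the map $H_n(\rho)\mapsto H_{nm}(\rho\star\sigma)$ is well defined and injective on the interval $H_n(\Delta_n)$. It is continuous, since each compact subinterval lies in the image of a compact segment, on which $H_n$ is a quotient map. Hence it is strictly monotone.

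Its direction $\epsilon(n,m)=\pm1$ does not depend on $\sigma$, because $\Delta_m$ is connected. Associativity gives $\epsilon(n,ml)=\epsilon(n,m)\epsilon(nm,l)$. Put $\theta_n=\epsilon(n,e)\epsilon(e,n)$. Then
$$\theta_{nm}\,\epsilon(n,m)=\epsilon(n,me)\,\epsilon(e,nm)=\theta_n\,\epsilon(ne,m)^2=\theta_n.$$
After replacing $H_n$ by $\theta_nH_n$ for active $n$, axiom **CA** holds with $\le$ in place of $=$.

*Step 2: an additive scale.* For $\rho\in\Delta_n$ and $\sigma\in\Delta_m$, write $\rho\preceq\sigma$ if
$$H_{nm}(\rho\star U_m)\le H_{nm}(\sigma\star U_n).$$
By Step 1 and invariance, this is a total preorder, and $\rho\preceq\sigma$ holds exactly when $\rho\star\tau\preceq\sigma\star\tau$. On $\Delta_n$ it is the order given by $H_n$.

Its classes form an ordered cancellative commutative monoid, in which all the $U_n$ represent zero. Let $\Gamma$ be the totally ordered group of differences, and let $A_n:\Delta_n\to\Gamma$ be the class map. This map is continuous in the order topology, since the preimage of an open ray is given by a strict inequality between continuous functions.

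For $\gamma>0$ in $\Gamma$, the elements bounded in absolute value by a multiple of $\gamma$ form an open subgroup, which is therefore also closed. By connectedness, it contains every $A_n(\Delta_n)$, so it equals $\Gamma$. Thus $\Gamma$ is Archimedean, and Hölder's theorem [24] embeds it in $\mathbb R$ as an ordered group.

The group is not discrete, because $A_e$ is continuous and nonconstant. Hence it is dense, and its order topology is the usual one. So the $A_n$ are real, continuous, invariant and additive. Moreover, $H_n=g_n\circ A_n$ for increasing bijections $g_n$ between intervals, and such bijections are continuous.

*Step 3: analyticity of the scale.* Choose a line segment $\sigma(t)$ in $\Delta_e$ along which $H_e$ strictly increases, and put $a(t)=A_e(\sigma(t))$. The function
$$E(t,u)=H_{e^2}(\sigma(t)\star\sigma(u))=g_{e^2}\big(a(t)+a(u)\big)$$
is analytic, and $\partial_uE>0$ on some open rectangle $J_1\times J_2$. Since $a$ is monotone, it is differentiable at some $u_0\in J_2$.

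The sum $a(t)+a(u)$ is constant along the level curves of $E$. By the implicit function theorem, $a$ is differentiable at every $t\in J_1$, with
$$a'(t)=a'(u_0)\,\frac{\partial_tE(t,u_0)}{\partial_uE(t,u_0)}.$$
Hence $a$ is analytic on $J_1$.

Finally, fix $\rho_0\in\Delta_n$. The strictly increasing analytic function $t\mapsto H_{ne}(\rho_0\star\sigma(t))$ has a nonzero derivative at some $t_0\in J_1$. So there is an analytic function $t(\rho)$, defined near $\rho_0$ with $t(\rho_0)=t_0$, for which $H_{ne}(\rho\star\sigma(t(\rho)))$ is constant. Then $A_n(\rho)+a(t(\rho))$ is constant, and $A_n$ is analytic at $\rho_0$. ∎
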